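# The Primitive Gaussian Diamond MIMO Channel with an Uninformed Receiver: Capacity Within a Constant for Equal Links, and a Besicovitch Gain for Unequal Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with $M$ antennas reaches a destination through $K$ relays, each with $N$ antennas and a finite-capacity link. The fading is i.i.d. Rayleigh, and each channel matrix is known only at its own relay. We prove a converse for arbitrary codes and relay operations. For equal links it determines the capacity within a number of bits that depends only on $M,N,K$. For arbitrary links, the capacity differs from the value of an explicit linear program by at most a constant plus a multiple of the logarithm of the link capacity that the program leaves unused. This logarithm cannot be removed. With two source antennas, two single-antenna relays and suitably unequal links, constellations built from Besicovitch sets gain $\Theta(\log\log\mathrm{SNR})$ bits over oblivious relaying with Gaussian inputs, and no code gains more in order.

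## I. Introduction

In a distributed base station, radio units observe the uplink signal and describe it to a central decoder over fronthaul links. With a single user, this is a primitive diamond network. If the relays are oblivious, that is, ignorant of the codebook, the achievable rates are given by a distributed information bottleneck (D-IB) problem [2], [3]. If the decoder knows the channels, quantizing at the noise level comes within a constant of the cut-set bound [4], [5].

Channel state information (CSI), however, originates at the relays, and forwarding it consumes fronthaul [6]. The bottleneck problem with CSI at the relays only was studied for one relay in [7] and for two scalar relays in [8]. Song, Xu, Wong, Caire and Shamai [1] treated the MIMO diamond channel. They compared two local processing schemes with an *informed receiver* bound, in which the destination gets the CSI for free, and observed a small gap for $M=N=3$. They left the case of two source antennas and two single-antenna relays to future work, as [8] did with codebook-aware relays. The sequel [9] gives further achievable rates and describes even tight scaling laws for such networks as open.

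We ask how much local processing of any kind can save over forwarding quantized CSI. For i.i.d. Rayleigh fading and relays with equal numbers of antennas, the answer depends on whether the links are fully used.

- If they are, at most a constant number of bits can be saved. For equal links this gives the capacity within a constant, for every $M,N,K$.
- If a capacity $\Delta$ is left over, the saving is $O(\log(2+\Delta))$. In the network left open in [1], a saving of this order is attained for $\Delta$ up to $\log\mathrm{SNR}$.

The converse compares the transmitted codeword with a second codeword drawn from a receiver's posterior. Such conditionally independent copies are familiar from Zhang and Yeung [12]. The estimate that distant codewords rarely collide underlies the aligned image sets bound of Davoodi and Jafar [10] and Córdoba's Kakeya estimate [11]. Both arguments sum over all distance scales, which here would cost $\log\log\mathrm{SNR}$ bits. Our main step is to show that a code whose collisions are spread over many scales must pay for that spread in fronthaul. The constellation that exploits the spread is a classical family of lines with small union, as presented by Keich [13] and Wolff [14].

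## II. Problem Formulation

Relay $k\in\mathcal K=\{1,\dots,K\}$ receives
$$\mathbf y_k=\mathbf H_k\mathbf x+\mathbf n_k,\qquad \mathbf H_k\in\mathbb C^{N\times M}.\tag{1}$$
All channel and noise entries are $\mathcal{CN}(0,1)$ and independent across antennas, relays and time. The source has no CSI. It maps a uniform message to a codeword $X=(\mathbf x_1,\dots,\mathbf x_n)$ with $\frac1n\sum_i\mathbb E\|\mathbf x_i\|^2\le M\rho$.

Relay $k$ observes $S_k=(\mathbf H_k^n,\mathbf y_k^n)$ and sends an arbitrary function $Z_k$ of $S_k$ taking at most $2^{nC_k}$ values. The destination sees only $Z_{\mathcal K}$. The capacity, under vanishing average error probability, is denoted by $\mathsf C$.

For oblivious relays and a given input law, the D-IB problem of [1] is
$$\max_{\{p(z_k|\mathbf y_k,\mathbf H_k)\}} I(\mathbf x;z_{\mathcal K})\quad\text{s.t.}\quad I(\mathbf y_{\mathcal T},\mathbf H_{\mathcal T};z_{\mathcal T}|z_{\mathcal K\setminus\mathcal T})\le\sum_{k\in\mathcal T}C_k\quad\forall\,\mathcal T\subseteq\mathcal K.\tag{2}$$

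Logarithms are binary. Unless stated otherwise, implied constants depend only on $M,N,K$. Put
$$L=\log(1+\rho),\qquad \bar m=\min(M,KN),\qquad p_m=1+(m-N)^+ .$$
Define $R^{\rm lp}$ as the maximum of $\sum_{m=1}^{\bar m}m\tau_m$ subject to
$$\tau_m\ge0,\quad \sum_m\tau_m\le L,\quad b_\tau(\mathcal T):=\sum_m p_m\big(m-N(K-|\mathcal T|)\big)^+\tau_m\le\sum_{k\in\mathcal T}C_k\quad\forall\,\mathcal T\subseteq\mathcal K.\tag{3}$$
Here $\tau_m/L$ is the fraction of time in which $m$ streams are sent. The price $p_m$ of a stream counts one signal value and $(m-N)^+$ channel coefficients. The *surplus* is
$$\Delta=\max\Big\{\sum_kC_k-b_\tau(\mathcal K):\ \tau\text{ optimal in (3)}\Big\},\qquad \Delta_L=\min(\Delta,L).$$

**Theorem 1.** For all $\rho>0$ and $C_1,\dots,C_K\ge0$,
$$R^{\rm lp}-O(1)\ \le\ \mathsf C\ \le\ R^{\rm lp}+O\big(1+\log(1+\Delta_L)\big).$$
The lower bound is achieved by oblivious relays and time-shared Gaussian inputs. Both bounds also hold for the sum capacity of $M$ separate single-antenna users of power $\rho$.

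**Corollary 1 (equal links).** Let $C_k=C$ for all $k$, and let $\psi$ be the piecewise linear function with $\psi(m)=mp_m$ at integers $m\ge0$. Then
$$\mathsf C=L\cdot\min\{\bar m,\ \psi^{-1}(KC/L)\}+O(1).$$
In particular, for $M=K=2$ and $N=1$,
$$\mathsf C=\min\{2C,\ \tfrac23(C+L),\ 2L\}+O(1).$$

**Theorem 2 (the logarithm is necessary).** Let $M=K=2$ and $N=1$. Fix $c\in(0,2)$, and let $C_1=cL$ and $C_2=L+C_1/2+\Delta$ with $\Delta\ge0$. Then $R^{\rm lp}=L+C_1/2$, the surplus is $\Delta$, and the following hold.

(a) $\mathsf C\le R^{\rm lp}+\frac12\log(1+\Delta_L)+O(1)$.

(b) As $\Delta_L\to\infty$, oblivious relays with time sharing achieve $R^{\rm lp}+\big(\frac{2-c}{8}-o(1)\big)\log\Delta_L$.

(c) For circularly symmetric Gaussian inputs of any admissible covariance, with or without time sharing, the value of (2) is at most $R^{\rm lp}+O(1)$.

We use two standard facts. First, the logarithm of the modulus of a nonzero rational function of independent Gaussians is integrable. Second, for a random vector $U\in\mathbb Z^d$ and $u\ge1$,
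$$H(U)\le d\log u+2d\,\mathbb E\log(1+\|U\|/u)+O(d).\tag{4}$$
This follows by comparison with the law proportional to $\prod_l(1+|U_l|/u)^{-2}$. The same bound holds for differential entropy on $\mathbb R^d$.

## III. Uninformed Receiver Upper Bound

In this section and Appendices A–D, entropies and mutual informations of $n$-letter variables are divided by $n$. For a random vector $s\in[0,\infty)^n$, write $|s|=\frac1n\sum_i\mathbb Es_i$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

Fix $R<\mathsf C$ and a code long enough that Fano's inequality gives
$$H(X)\ge R-1,\qquad H(X|Z_{\mathcal K})\le1.$$

A *$j$-antenna output* of $X$ consists of the channel matrices and received vectors of a receiver as in (1) with $j$ antennas. Let $F_j$ be the first $j$ antennas of an auxiliary receiver that is independent of all other variables given $X$. Put
$$g_j=H(X|F_j),\qquad g_0=H(X),\qquad r_k=H(Z_k|X).$$
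Thus $r_k$ is the part of link $k$ that does not describe the codeword. For $\mathcal T\subseteq\mathcal K$ let $\nu=N(K-|\mathcal T|)$. Since $F_\nu$ can stand in for the relays outside $\mathcal T$,
$$H(X|Z_{\mathcal T},F_\nu)\le1.\tag{5}$$

A *$j$-probe* is a triple $(S,X',\sigma)$. Here $S$ is a $j$-antenna output, $X'$ is an independent draw from the law of $X$ given $S$, and
$$\sigma_i=2\big\lceil\log(1+\|\mathbf x_i-\mathbf x_i'\|)\big\rceil .$$
The codewords $X$ and $X'$ are exchangeable given $S$. The vector $\sigma$ records the scale at which this receiver confuses codewords.

For each $j$ with $N\le j<\bar m$, take $K+1$ such probes, independent given $X$, with copies $X'_k$ and scales $\sigma^k$. For $k\le K$, the first $N$ antennas of probe $k$ are those of relay $k$. All other antennas are drawn independently, also across $j$. Define
$$r_{k,j}=I(X;Z_k|X_k'),\qquad e_j=H(\sigma^2|\sigma^1),$$
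$$\gamma_j=|\sigma^1\wedge\dots\wedge\sigma^K|-|\sigma^1\wedge\dots\wedge\sigma^{K+1}| .$$
Both $e_j$ and $\gamma_j$ measure the spread of the confusion scale. Put $\eta=1+\sum_je_j$ and $\Gamma=\sum_j\gamma_j$. We write $a\lesssim b$ for $a\le b+O(\eta)$.

**Lemma 1.** We have $e_j\le\log(1+\gamma_j)+O(1)$ and $\gamma_j\le L+O(1)$. Also $g_0-g_1\le L+O(1)$ and $g_{\bar m}=O(1)$.

**Lemma 2.** For each relay, $\sum_{j=N}^{\bar m-1}r_{k,j}\lesssim r_k$.

**Lemma 3.** For $N\le j<\bar m$ and $\mathcal T\subseteq\mathcal K$,
$$\sum_{k\in\mathcal T}r_{k,j}\gtrsim\begin{cases}g_\nu,&\nu\ge j,\\ g_j+(j-\nu)(g_j-g_{j+1}+\gamma_j),&\nu<j.\end{cases}$$

The proofs are in Appendices A–C. The spread $\gamma_j$ enters Lemma 3 linearly, whereas the errors are only logarithmic in it.

*Proof of the upper bound in Theorem 1.* The antennas are i.i.d. given $X$, so $g_{j-1}-g_j$ is nonnegative and nonincreasing in $j$. Hence there are $\tau_1,\dots,\tau_{\bar m}\ge0$ with $g_{j-1}-g_j=\sum_{m\ge j}\tau_m$ for $1\le j\le\bar m$. By Lemma 1,
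$$\sum_m\tau_m\le L+O(1),\qquad g_j=\sum_m(m-j)^+\tau_m+O(1),\qquad R\le\sum_mm\tau_m+O(1).\tag{6}$$

The $Z_k$ are independent given $X$, so (5) gives
$$\sum_{k\in\mathcal T}C_k\ge H(Z_{\mathcal T}|F_\nu)=I(X;Z_{\mathcal T}|F_\nu)+\sum_{k\in\mathcal T}r_k\ge g_\nu-1+\sum_{k\in\mathcal T}r_k.\tag{7}$$
By (6), the right side in Lemma 3 equals, in both cases,
$$\sum_{m>j}(m-\nu)^+\tau_m+(j-\nu)^+\gamma_j+O(1).$$
Insert Lemmas 2 and 3 into (7). The term $(m-\nu)^+\tau_m$ appears once through $g_\nu$ and once for each $j\in[N,m)$, so $p_m$ times in all. Therefore
$$\sum_{k\in\mathcal T}C_k\gtrsim b_\tau(\mathcal T)\quad\forall\,\mathcal T,\qquad\qquad\sum_kC_k\gtrsim b_\tau(\mathcal K)+\Gamma.\tag{8}$$

We may assume $R\ge R^{\rm lp}$. The optimal set of (3) is defined by its constraints together with $\sum_m m\tau_m\ge R^{\rm lp}$. Our $\tau$ violates these inequalities by $O(\eta)$. By Hoffman's theorem [15], the distance to a nonempty polyhedron is at most the largest violation times a constant depending only on the coefficient matrix. So some optimal point lies within $O(\eta)$ of $\tau$, and
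$$R\le R^{\rm lp}+O(\eta),\qquad\Gamma\le\Delta+O(\eta).$$

Lemma 1 gives $\eta=O(1+\log(1+\Gamma))$, whence $\Gamma\le2\Delta+O(1)$. It also gives $\Gamma=O(1+L)$. Thus
$$e_j\le\log(1+\Delta_L)+O(1)\quad\text{for all }j,\tag{9}$$
which proves the bound. A code for separate users is a special case of a code for one source. ∎

*Proof of Corollary 1.* Since $(m-N(K-t))^+\le mt/K$ for $m\le KN$ and $0\le t\le K$, the link constraint for $\mathcal T=\mathcal K$ implies the others. Convexity of $\psi$ then gives $R^{\rm lp}=L\min\{\bar m,\psi^{-1}(KC/L)\}$. If $KC\le\psi(\bar m)L$, that constraint is tight at every optimum, so $\Delta=0$ and Theorem 1 applies. Otherwise $R^{\rm lp}=\bar mL$, and (6) gives $\mathsf C\le\bar mL+O(1)$. ∎

For Theorem 2 we need an entropy form of the collision estimate of [10], [11], with the exact coefficient. It is proved in Appendix D.

**Lemma 4.** Let $X$ be finitely valued or Gaussian, let $(S,X',\sigma)$ be a $1$-probe, and let $Z$ be generated from $S$ alone. Then
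$$I(X;Z,F_1)\le I(X;S)+I(S;Z|X)+H(\sigma|X')+O(1).$$

*Proof of Theorem 2(a) and (c).* The constraints in (3) read $\tau_1+\tau_2\le L$, $2\tau_2\le\min(C_1,C_2)$ and $\tau_1+4\tau_2\le C_1+C_2$. The unique optimum is $\tau_2=C_1/2$, $\tau_1=L-C_1/2$. This gives the stated value and surplus.

Let $r=I(S_1;Z_1|X)$. For a code, and also for a feasible point of (2) with value $R$,
$$C_1\ge I(X;Z_1|Z_2)+r\ge R-L+r-O(1).$$
Lemma 4, with $S_2$ in the role of $F_1$, gives $R\le L+r+H(\sigma|X')+O(1)$. Eliminating $r$,
$$R\le L+\tfrac12C_1+\tfrac12H(\sigma|X')+O(1).$$
For a code, $H(\sigma|X')\le e_1$ by (12) below. So (9) gives (a).

For (c), take $n=1$ and rotate so that the input covariance is $\mathrm{diag}(\lambda_1,\lambda_2)$ with $\lambda_1\ge\lambda_2$. Given the channel $(h_1,h_2)$, the difference $\mathbf x-\mathbf x'$ is Gaussian with covariance $2\mathbf P$, where $\mathbf P$ is the posterior covariance. We have
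$$\lambda_2\le\operatorname{tr}\mathbf P\le\lambda_2+(1+\lambda_2|h_2|^2)/|h_1|^2 .$$
The first inequality is rank-one interlacing. The second comes from the estimator $(y/h_1,0)$. Hence $\mathbb E|\sigma-\log(1+\lambda_2)|=O(1)$, and $H(\sigma)=O(1)$ by (4). With time sharing, condition on the time-sharing variable throughout. ∎

## IV. Achievable Schemes

In both schemes each relay maps every observation to a discrete symbol $Z_k$, and the codebook is drawn i.i.d. Lossless source coding followed by channel decoding achieves the rate $I(\mathbf x;Z_{\mathcal K})$ with link rates $H(Z_k)$. By Slepian–Wolf coding, $H(Z_1)$ can be replaced by $H(Z_1|Z_2)$. No relay uses the codebook. We may assume $\rho\ge1$, since otherwise $R^{\rm lp}=O(1)$.

### A. Partial channel inversion

This scheme adapts the channel inversion of [1] to $M>N$. A *mode* is an integer vector $(n_k)$ with $0\le n_k\le N$ and $m=\sum_kn_k\le M$. The source sends independent $\mathcal{CN}(0,\rho)$ streams from $m$ antennas, and each relay $k$ is assigned its own $n_k$ of them.

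Let $N'=\min(N,m)$. Relay $k$ selects $N'$ antennas and $N'$ streams that include its own. It inverts this square submatrix and keeps the rows of its own streams. Stacking the kept rows of all relays gives
$$\mathbf w=\mathbf G\mathbf x+\tilde{\mathbf n},$$
where each row of $\mathbf G$ has $m-N'$ random entries. The rational function $\det\mathbf G$ is nonzero, because $\mathbf G=\mathbf I$ when every relay's unselected columns vanish.

The relays round $\mathbf w$ to $\hat{\mathbf w}$ with step $1$, and the random entries of $\mathbf G$ to $\hat{\mathbf G}$ with step $\rho^{-1/2}$. By (4),
$$H(Z_k)\le n_kp_m(L+\kappa)$$
for some $\kappa=O(1)$.

Let $\hat{\mathbf x}$ minimize $\phi(\mathbf u)=\|\hat{\mathbf w}-\hat{\mathbf G}\mathbf u\|+\|\mathbf u\|/\sqrt\rho$. Since $\phi(\hat{\mathbf x})\le\phi(\mathbf x)$,
$$\|\mathbf G(\mathbf x-\hat{\mathbf x})\|=O(\phi(\mathbf x))=O\big(1+\|\tilde{\mathbf n}\|+\|\mathbf x\|/\sqrt\rho\big).$$
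Thus $\mathbb E\log(1+\|\mathbf x-\hat{\mathbf x}\|)=O(1)$, and (4) gives $I(\mathbf x;Z_{\mathcal K})\ge mL-O(1)$.

Now let $\tau$ be optimal in (3). The set function $b_\tau$ is nondecreasing and supermodular, with $b_\tau(\emptyset)=0$. By Edmonds' theorem [16], $(C_k)$ dominates a convex combination of the vectors of increments of $b_\tau$ along orderings of $\mathcal K$. Each such vector has the form $\sum_m\tau_mp_m\mathbf n^{(m)}$, where $\mathbf n^{(m)}$ is a mode with $m$ streams.

Use mode $\mathbf n^{(m)}$ for a fraction $\tau_m/(L+\kappa)$ of the time, and average over the orderings. All link constraints hold, and the rate is $R^{\rm lp}-O(1)$. The streams are independent, so separate users achieve the same sum rate. This completes the proof of Theorem 1. ∎

### B. Besicovitch scheme for $M=K=2$, $N=1$

Relay $k$ divides its observation by its first channel coefficient and obtains
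$$w_k=x_1+\theta_kx_2+\tilde n_k .$$
Here $t_k=\operatorname{Re}\theta_k$ has density $\frac12(1+t^2)^{-3/2}$, and $\Pr(|\tilde n_k|>u)=1/(1+u^2)$. If $x_2$ is real, an input defines the line $t\mapsto\operatorname{Re}x_1+tx_2$, and a relay sees one noisy point of it. We choose lines whose union is small. Relay 1 can then identify part of the input locally and report it with almost no CSI.

Fix an integer $A\ge10$. In this subsection and Appendix E, constants may depend on $A$. Let $D$ be a large multiple of $A^2$, and put
$$d=D/A^2,\qquad P=A2^{D+4},\qquad Q=\lfloor D/\log D\rfloor,\qquad B=\lfloor\sqrt{\rho/2}\rfloor .$$
Assume $P\le B$. For $\varepsilon\in\{0,1\}^D$ define the line
$$f_\varepsilon(t)=\frac{2A}{D}\sum_{j=1}^D\varepsilon_j2^j\big(j-j_0(t)\big)=\alpha_\varepsilon+t\beta_\varepsilon,\qquad j_0(t)=\frac D2\Big(1-\frac tA\Big).$$
Its slope is $\beta_\varepsilon=\sum_j\varepsilon_j2^j$.

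Let $\zeta_1,\dots,\zeta_Q$ be independent and uniform on $\{0,\dots,P-1\}$. They form a time-sharing variable known to all nodes, and all entropies below are conditioned on it.

*Source.* The input symbol is $X=(q,\varepsilon,u,v)$, uniform over $\varepsilon\in\{0,1\}^D$ and the integers $1\le q\le Q$, $0\le u<\lfloor B/P\rfloor$, $0\le v<B$. The antennas send
$$x_1=\big[(\alpha_\varepsilon+\zeta_q)\bmod P\big]+Pu+\mathrm iv,\qquad x_2=\beta_\varepsilon .$$
Each has power at most $\rho$, and $H(X)=L+\log Q+O(1)$.

*Relay 2* outputs $Z_2=(\lfloor P\theta_2\rfloor,\lfloor w_2\rfloor)$, rounding real and imaginary parts.

*Relay 1* outputs an erasure if $|t_1|>A-1$. Otherwise it takes the least multiple $J$ of $d$ with $J\ge j_0(t_1)+d$. It lists all $(q',\varepsilon')$ for which $f_{\varepsilon'}(t_1)+\zeta_{q'}$ is within $D$ of $\operatorname{Re}w_1$ modulo $P$. If the list is nonempty and its members share the same label $(q',\varepsilon'_{>J})$, it outputs $J$ and this label. Otherwise it outputs an erasure.

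**Lemma 5.** Let $\pi_A=\Pr(|t_1|,|t_2|\le A-1,\ t_1-t_2\ge6/A)$ and $G=I(X;Z_1,Z_2)-L$. As $D\to\infty$, uniformly in $\rho$ with $P\le B$,
$$(\pi_A-o(1))\log D\le G\le\log D+O(1),$$
$$H(Z_1|Z_2)\le G+o(\log D),\qquad H(Z_2)\le L+2D+O(1).$$

The proof is in Appendix E.

*Proof of Theorem 2(b).* Let $D$ be the largest multiple of $A^2$ not exceeding $\Delta_L/4$. Then $P\le B$ for large $\Delta_L$.

For a fraction $\lambda$ of the time use the mode $(1,1)$ of Section IV-A, which has rate $2L-O(1)$ with link rates $2L+O(1)$. Use the Besicovitch scheme otherwise. Choose $\lambda$ to fill link 1:
$$2\lambda L+(1-\lambda)H(Z_1|Z_2)=C_1-O(1).$$
Then $\lambda\to c/2$. Link 2 carries at most $L+C_1/2+2D+O(1)\le C_2$. The rate is
$$L+\lambda L+(1-\lambda)G-O(1)\ \ge\ L+\tfrac12C_1+\tfrac12(1-\lambda)G-o(\log D).$$
Finally, $\log D\sim\log\Delta_L$, and $\pi_A\to\frac12$ as $A\to\infty$. ∎

## V. Numerical Results

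The informed receiver bound of [1], taken with $K$ cooperating relays, equals $\min\{\sum_kC_k,\bar mL\}+O(1)$. It therefore predicts full multiplexing once the total link capacity is $\bar mL$. The table compares this prediction with Corollary 1 for equal links. Entries are multiples of $L$, and the rates are accurate to $O(1)$ bits.

| $(M,N,K)$ | Informed bound at $KC=\bar mL$ | Capacity at $KC=\bar mL$ | Total link capacity needed for rate $\bar mL$ |
|---|---|---|---|
| $(3,3,2)$ | 3 | 3 | 3 |
| $(2,1,2)$ | 2 | 4/3 | 4 |
| $(4,2,2)$ | 4 | 5/2 | 12 |
| $(16,1,16)$ | 16 | 4 | 256 |

For $M\le N$ and equal links, the informed bound is within a constant of capacity. This agrees with the small gaps observed in [1]. For $M>N$ and $K\ge2$, it can exceed capacity by a multiple of $L$.

## VI. Conclusions

Under i.i.d. Rayleigh fading, with equal antenna numbers and equal links, partial channel inversion followed by scalar quantization achieves capacity within a constant. Neither codebook knowledge at the relays nor non-Gaussian signalling gains more than that. With surplus link capacity, non-Gaussian signalling can gain an unbounded amount, and Theorem 2 determines its order in the smallest such network.

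We have not evaluated the constants, which depend on $M,N,K$. The exact coefficient in Theorem 2, which lies between $(2-c)/8$ and $1/2$, remains open. Block fading is not treated.

## Appendix A: Two Estimates and Proof of Lemma 1

*Volume estimate.* Let $F$ be a $j$-antenna output that is independent of $U$ given $X$. Suppose $U$ determines centres $\mathbf c_i$ and scales $s_i\ge0$ with $\frac1n\sum_i\mathbb E[2^{-s_i}\|\mathbf x_i-\mathbf c_i\|^2]=O(1)$. Then
$$I(X;F|U)\le j|s|+O(1).\tag{10}$$
Indeed, the channel matrices of $F$ are independent of $(X,U)$. So the vectors $2^{-s_i/2}(\mathbf y_i-\mathbf H_i\mathbf c_i)$ have bounded average second moment, and the Gaussian entropy bound applies.

*Collision estimate.* Let $S$ be a $j$-antenna output. Let $X^1,\dots,X^a$, with $a\le M$, be such that each $(X^l,S)$ has the law of $(X,S)$. Let $\mathbf D_i$ have columns $\mathbf x_i-\mathbf x_i^l$. Then
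$$I(S;X^1,\dots,X^a|X)\ge\frac jn\sum_i\mathbb E\log\det(\mathbf I+\mathbf D_i\mathbf D_i^H)-O(1).\tag{11}$$
To see this, let $\mathbf h$ be a row of $\mathbf H_i$. Each entry of $\mathbf h\mathbf D_i$ is a difference of two $\mathcal{CN}(0,1)$ variables. Hence $\mathbf h(\mathbf I+\mathbf D_i\mathbf D_i^H)^{1/2}$ has second moment at most $M+4a$. It follows that
$$h(\mathbf h|\mathbf D_i)\le O(1)-\mathbb E\log\det(\mathbf I+\mathbf D_i\mathbf D_i^H).$$
Given $X$ alone, the rows are independent standard Gaussians. Summing over rows proves (11).

*Consequences for a $j$-probe of a code.* Exchangeability and independence of the probes given $X$ yield
$$H(\sigma|X')=H(\sigma^2|X)=H(\sigma^2|X,\sigma^1)\le e_j.\tag{12}$$
Moreover,
$$j|\sigma|-O(1)\ \le\ I(S;X'|X)=H(X|X')-g_j\ \le\ j|\sigma|+e_j+O(1).\tag{13}$$
The lower bound is (11). The upper bound follows from (10), (12) and
$$H(X|X')\le H(\sigma|X')+I(X;F_j|X',\sigma)+g_j .$$

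*Proof of Lemma 1.* Let $i$ be uniform on $\{1,\dots,n\}$. Given $(X,i,\sigma^{K+1})$, the variables $\sigma^1_i,\dots,\sigma^K_i$ are i.i.d. Jensen's and Markov's inequalities give
$$\Pr(\sigma_i^1-\sigma_i^{K+1}>t)^K\le\Pr\Big(\min_{k\le K}\sigma_i^k-\sigma_i^{K+1}>t\Big)\le\frac{\gamma_j}{t}.$$
So $U=\sigma_i^2-\sigma_i^1$ satisfies $\Pr(|U|>t)\le2(\gamma_j/t)^{1/K}$. Subadditivity gives $e_j\le H(U)$, and (4) with $u=1+\gamma_j$ proves the first claim.

The power constraint gives $\gamma_j\le|\sigma|\le L+O(1)$. Estimate (10) with $\mathbf c_i=0$ and $s_i=L$ gives $g_0-g_1\le L+O(1)$.

If $\bar m=KN$, then $g_{\bar m}\le1$ by (5). If $\bar m=M$, then $g_M\le I(X;S_{\mathcal K}|F_M)+1$. This is $O(1)$ by (10), with $\mathbf c_i=\mathbf H_i^{-1}\mathbf y_i$ and $2^{s_i}=1+\|\mathbf H_i^{-1}\|^2$ computed from $F_M$. ∎

## Appendix B: Proof of Lemma 2

Fix a relay and write $S=S_k$, $Z=Z_k$. Let $X^j$ and $\sigma^{(j)}$ be the copy and the scale in its $j$-probe, and let $X^*=(X^j)_{N\le j<\bar m}$. By exchangeability, $r_{k,j}=I(X^j;Z|X)$. The $X^j$ are independent given $(X,S)$. Therefore
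$$\begin{aligned}\sum_jr_{k,j}&\le I(X^*;Z|X)+\sum_jH(X^j|X)-H(X^*|X)\\&\le r_k+\sum_jI(X^j;S|X)-I(X^*;S|X).\end{aligned}\tag{14}$$

The antennas of the $j$-probe are independent given $X$ and exchangeable given $(X,X^j)$. So the information that its first $l$ antennas carry about $X^j$, given $X$, is convex in $l$ and vanishes at $l=0$. By (13),
$$I(X^j;S|X)\le\frac Nj\big(j|\sigma^{(j)}|+e_j+O(1)\big)\lesssim N|\sigma^{(j)}|.$$
It remains to prove that $I(X^*;S|X)\ge N\sum_j|\sigma^{(j)}|-O(1)$.

Fix a time $i$ and put $\mathbf d_j=\mathbf x_i-\mathbf x_i^j$. Choose a subspace $V_j$ of dimension $j-N$ that contains $\mathbf d_N,\dots,\mathbf d_{j-1}$ and depends only on these vectors. Let $\delta_j$ be the distance from $\mathbf d_j$ to $V_j$. Adding the columns one at a time gives
$$\det(\mathbf I+\mathbf D_i\mathbf D_i^H)\ge\prod_j(1+\delta_j^2).$$

Clearly $\delta_N=\|\mathbf d_N\|$. For $j>N$, let $\mathbf E$ be the channel matrix of the $j-N$ additional antennas of the $j$-probe. It is independent of $V_j$, so its restriction $\mathbf E_0$ to $V_j$ is a square standard Gaussian matrix. Splitting $\mathbf d_j$ along $V_j$ and $V_j^\perp$ gives
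$$1+\|\mathbf d_j\|\le(1+\delta_j)\Big(1+\|\mathbf E_0^{-1}\|\big(\|\mathbf E\mathbf d_j\|+\|\mathbf E\|\big)\Big).$$
Since $\mathbf E\mathbf d_j$ is a difference of two standard noise vectors, the last factor has bounded expected logarithm. Thus $\mathbb E\log(1+\delta_j^2)\ge\mathbb E\sigma_i^{(j)}-O(1)$. Now (11) gives the required bound, and (14) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Fix $j$ and let $\Sigma=(\sigma^1,\dots,\sigma^{K+1})$. Let $s$ be any vector of nonnegative even integers determined by $\Sigma$. Define $W_s$ to consist of $\Sigma$ and, for each $i$, the dyadic cube of side $2^{s_i/2}$ in $\mathbb R^{2M}$ that contains $\mathbf x_i$. Put
$$\Phi(s)=H(X|W_s)-j|s|.$$
By (10),
$$\Phi(s)\le H(X|W_s,F_j)+O(1)\le g_j+O(1).\tag{15}$$

*Step 1: each probe scale nearly maximizes $\Phi$.* Given $X_k'$ and $\Sigma$, each cube in $W_{\sigma^k}$ has at most $3^{2M}$ possible positions. Together with (12), this gives
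$$H(W_{\sigma^k}|X_k')\le(K+1)e_j+O(1).$$
Hence (13) implies
$$H(X|W_{\sigma^k})\gtrsim H(X|X_k')\gtrsim g_j+j|\sigma^k|,$$
$$H(X|W_{\sigma^k},Z_k)\gtrsim H(X|X_k',Z_k)\gtrsim g_j+j|\sigma^k|-r_{k,j}\qquad(k\le K).$$
Comparing with (15),
$$\Phi(\sigma^k)\gtrsim g_j,\qquad I(X;Z_k|W_{\sigma^k})\lesssim r_{k,j}.\tag{16}$$

*Step 2: so do their minima.* The dyadic grids are nested. So $(W_s,W_t)$ is equivalent to $W_{s\wedge t}$, and $W_{s\vee t}$ is a function of each of $W_s$ and $W_t$. Also $H(X|W_s)=H(X,\Sigma)-H(W_s)$. Submodularity of entropy gives
$$\Phi(s\wedge t)+\Phi(s\vee t)\ge\Phi(s)+\Phi(t).$$
From now on let $s=\sigma^1\wedge\dots\wedge\sigma^K$ and $s^-=s\wedge\sigma^{K+1}$. Repeated use of this inequality, with (15) and (16), shows that $\Phi(s)\gtrsim g_j$ and $\Phi(s^-)\gtrsim g_j$.

On the other hand, (10) with $j+1$ antennas gives
$$H(X|W_{s^-})\le(j+1)|s^-|+g_{j+1}+O(1).$$
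Therefore $|s^-|\gtrsim g_j-g_{j+1}$, that is,
$$|s|\gtrsim g_j-g_{j+1}+\gamma_j.\tag{17}$$

*Step 3: decoding inside the cubes.* Given $(X,\Sigma)$, the $Z_k$ and $F_\nu$ are independent. Also $W_s$ determines every $W_{\sigma^k}$ with $k\le K$. By (5) and (16),
$$\begin{aligned}H(X|W_s,F_\nu)-1&\le I(X;Z_{\mathcal T}|W_s,F_\nu)\\&\le\sum_{k\in\mathcal T}\big[H(Z_k|W_{\sigma^k})-H(Z_k|X,\Sigma)\big]\\&=\sum_{k\in\mathcal T}I(X;Z_k|W_{\sigma^k})\lesssim\sum_{k\in\mathcal T}r_{k,j}.\end{aligned}$$

If $\nu<j$, then (10) gives
$$H(X|W_s,F_\nu)\ge\Phi(s)+(j-\nu)|s|-O(1),$$
and (17) finishes this case.

If $\nu\ge j$, note that $I(X;W_s|F_\nu)=H(W_s|F_\nu)-H(W_s|X)$ is nonincreasing in $\nu$. By (15),
$$g_\nu-H(X|W_s,F_\nu)\le g_j-H(X|W_s,F_j)\le g_j-\Phi(s)+O(1)\lesssim0.\qquad∎$$

## Appendix D: Proof of Lemma 4

By (10),
$$I(X;F_1|Z)\le I(X;X'|Z)+H(\sigma|X')+|\sigma|+O(1).$$
Since $X,X',Z$ are independent given $S$,
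$$I(X;X'|Z)=I(X;S|Z)-I(X;S|X',Z).$$
Exchangeability and (11) give
$$I(X;S|X',Z)\ge I(X;S|X')-I(Z;S|X')\ge|\sigma|-I(S;Z|X)-O(1).$$
Combine the three relations and add $I(X;Z)$ to both sides. ∎

## Appendix E: Proof of Lemma 5

The bound on $H(Z_2)$ follows from (4). The upper bound on $G$ follows from $H(X)=L+\log Q+O(1)$. Put $\xi=(q,\varepsilon)$ and
$$V=\lfloor f_\varepsilon(t_2)+\zeta_q\rfloor\bmod P .$$

*Step 1: removing the noise at relay 2.* Let $\hat\theta=\lfloor P\theta_2\rfloor/P$, and define $\hat V$ like $V$, with $\hat t=\operatorname{Re}\hat\theta$ in place of $t_2$. We have
$$|\lfloor w_2\rfloor-x_1-\hat\theta x_2|\le|\tilde n_2|+O(1).$$
By (4), $H(\hat V|Z_2)$ and $H(u,v|\xi,Z_2)$ are $O(1)$. Given $\hat t$, the variable $t_2$ is independent of $(\xi,Z_1,\hat V)$. Also $V-\hat V$ takes $O(1)$ values modulo $P$. Hence, for $Z=Z_1$ or $Z$ constant,
$$H(X|Z,Z_2)\le H(\xi|Z,V,t_2)+O(1).\tag{18}$$

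*Step 2: the list at relay 2.* Let $\mu$ be the number of $\xi'$ that give the same $V$ as $\xi$ at $t_2$. Those with $q'\ne q$ contribute at most $Q2^D/P\le D$ to $\mathbb E\mu$.

For $q'=q$ and $\varepsilon'\ne\varepsilon$, put $b=|\beta_\varepsilon-\beta_{\varepsilon'}|$. A collision confines $t_2$ to intervals of length $2/b$ repeating with period $P/b\ge1$. This has probability $O(1/b)$. Each integer $b\le2^{D+1}$ occurs at most twice, so $\mathbb E\mu=O(D)$. By (18),
$$I(X;Z_2)\ge H(X)-\mathbb E\log\mu-O(1)\ge L-o(\log D).\tag{19}$$

*Step 3: relay 1 finds the label.* A wrong label requires $|\tilde n_1|>D$, which has probability at most $D^{-2}$. There are $2^{O(D)}$ labels and $O(1)$ values of $J$. Therefore $H(Z_1|X)=O(1)$. With (19), this gives
$$H(Z_1|Z_2)=I(X;Z_1|Z_2)+H(Z_1|X)\le G+o(\log D).$$

Now let $|t_1|\le A-1$, so that $j_0=j_0(t_1)\in[5d,D-5d]$. If $|\tilde n_1|\le D$, the relay outputs the correct label unless a point with another label lies within $2D$ of the true point modulo $P$.

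First consider $q'=q$. Two such points differ by at most $P/4$, so reduction modulo $P$ plays no role. Let $j>J$ be the highest differing digit and put $a=j-j_0\ge2$. Then
$$|f_\varepsilon(t_1)-f_{\varepsilon'}(t_1)|\ge\frac{2A}{D}2^j\Big(a-\sum_{l\ge1}2^{-l}|a-l|\Big)\ge\frac{2A}{D}2^j,$$
because the sum equals $a-2+2\sum_l2^{-l}(l-a)^+\le a-1$. Since $j\ge d$, this distance exceeds $2D$ for large $D$.

Next consider $q'\ne q$. Fixing the digits above $j_0$ covers all values $f_{\varepsilon'}(t_1)$ by $O(2^{D-j_0})$ intervals of length $O(2^{j_0}/D)$. Since $2^{j_0}\ge D^2$, enlarging these intervals by $2D+1$ leaves a total length of $O(P/D)$. So each other shift interferes with probability $O(1/D)$, and some shift interferes with probability $O(1/\log D)$.

Let $\mathcal E$ be the event that $(t_1,t_2)$ satisfies the conditions defining $\pi_A$ and relay 1 outputs the correct label. We have shown that $\Pr(\mathcal E)=\pi_A-o(1)$. On $\mathcal E$,
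$$J\le j_0(t_1)+2d\le j_0(t_2)-d .$$

*Step 4: the label resolves the list.* Fix $|t_2|\le A-1$ and $J\le j_0(t_2)-d$. Let $\mu_J$ count the $\xi'$ with the same $V$ and the same label as $\xi$. For $i\le J$ put $\omega_i=\frac{2A}D2^i(j_0(t_2)-i)$. For $i,j\le J$,
$$\omega_i\ge\frac{2^{i+1}}A,\qquad\sum_{i<j}\omega_i\le\omega_j+\frac{4A2^j}{D}.$$

Given $V$, $q$ and $\varepsilon_{>j}$, the sum $\sum_{i\le j}\varepsilon_i\omega_i$ is known to lie in an interval of length $1$. So the opposite value of $\varepsilon_j$ is consistent only if
$$\sum_{i<j:\ \varepsilon_i=\varepsilon_j}\omega_i\le1+\frac{4A2^j}{D}.$$
This forces $\varepsilon_i\ne\varepsilon_j$ for every $i<j$ with $2^{i+1}/A>1+4A2^j/D$, an event of probability $O(2^{-j}+1/D)$. By the chain rule,
$$\mathbb E\log\mu_J=H(\varepsilon_{\le J}|V,q,\varepsilon_{>J})\le\sum_{j\le J}O(2^{-j}+1/D)=O(1).$$

The pair $(t_1,t_2)$ is independent of $\xi$, and $\log\mu_J\ge0$. Hence $\mathbb E[1_{\mathcal E}\log\mu_J]=O(1)$. Jensen's inequality and $\mathbb E\mu=O(D)$ now give
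$$H(\xi|Z_1,V,t_2)\le1+\mathbb E[1_{\mathcal E}\log\mu_J]+\mathbb E[1_{\mathcal E^c}\log\mu]\le(1-\pi_A+o(1))\log D .$$
Together with (18) and $\log Q=(1-o(1))\log D$, this proves $G\ge(\pi_A-o(1))\log D$. ∎
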